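# A non-consensus based distributed optimization algorithm with rare pauses: convergence at large gain without local convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-consensus based algorithm of Matei and Baras for minimizing a sum of functions over a network. Their convergence theorem is local and requires the Hessian of every agent's function to be positive definite. We remove this requirement on every connected undirected graph, provided that the agents occasionally skip their updates, the weights are multiplied by a large gain, and the step-size is small. For symmetric weights, independent random pauses suffice. For arbitrary positive weights, a periodic schedule of pauses exists. The fraction of skipped updates can be arbitrarily small. If the agents' Hessians are bounded and only the sum is strongly convex, convergence is global and linear (in mean square for random pauses). For general twice continuously differentiable functions, convergence is local and linear (with high probability for random pauses) at any minimizer where the Hessian of the sum is positive definite. The thresholds on the gain and the step-size are not explicit.

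## I. INTRODUCTION

In estimation, resource allocation and learning over networks, $N$ agents often have to minimize $f=\sum_{i=1}^N f_i$, where agent $i$ knows only $f_i$ and communicates only with its neighbors. The sum may be well conditioned even though its terms are not. For example, a single sensor may observe only part of the unknown parameter.

The distributed subgradient method [2] combines gradient steps with consensus steps, and it is generally inexact when the step-size is constant. Matei and Baras [1] dispensed with the consensus step. They gave each agent a copy $x_i$ of the unknown, expressed agreement as $L\mathbf x=0$ for a graph Laplacian $L$, and applied the Arrow–Hurwicz iteration [3] to $F(\mathbf x)=\sum_i f_i(x_i)$:

$$\mathbf x_{k+1}=\mathbf x_k-\alpha[\nabla F(\mathbf x_k)+L'\boldsymbol\lambda_k],\qquad \boldsymbol\lambda_{k+1}=\boldsymbol\lambda_k+\alpha L\mathbf x_k. \tag{1}$$

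Their main result [1, Theorem 5.1] is local linear convergence to a local minimizer $x^*$, for small $\alpha$, if $\nabla^2f_i(x^*)\succ0$ for every $i$.

Later work suggests that a condition on the individual functions is the price of omitting the consensus step. Towfic and Sayed [4] showed that the Arrow–Hurwicz iteration can fail when only the sum of the Hessians is positive definite. Alghunaim and Sayed [5, Corollaries 1 and 2] obtained global linear convergence when each $f_i$ is smooth and strongly convex. The criterion of Wang and Chizat [6, Theorem 2.1] allows positive semidefinite Hessians, but it is local and needs a condition on the singular vectors of the coupling matrix. Methods that need curvature only from the sum, such as EXTRA [7] and the primal-dual flow analyzed for nonconvex $f_i$ in [8], restore a consensus term, which is equivalent to augmenting the Lagrangian.

In this paper we show that it is enough to let the agents pause. No term is added to (1). For every connected undirected graph, a sufficiently large gain on the weights and a sufficiently small step-size, we prove the following.

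- If the $f_i$ have bounded Hessians and $f$ is strongly convex, the algorithm converges linearly from every initial value (Theorem 5.1). For symmetric weights this holds in mean square under independent random pauses. For arbitrary positive weights it holds under a periodic schedule that may pause the two updates separately.
- For general $C^2$ functions, $\nabla^2f(x^*)\succ0$ suffices for local linear convergence (Corollary 5.1). If the agents start from a common point with zero multipliers, that point may range over any prescribed compact subset of the gradient-flow basin of $x^*$ (Corollary 5.2). For random pauses, both statements hold with high probability.
- The condition $\nabla^2f(x^*)\succ0$ is necessary for local exponential stability under any fixed schedule (Proposition 6.1).

To our knowledge, these are the first guarantees for the non-augmented iteration that hold on all connected graphs with no convexity assumption on any $f_i$. We do not claim that the algorithm is faster than augmented methods.

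The closest ideas are vibrational control [9] and stabilization by noise [10] or by rotation [11], where fast mixing stabilizes a linear system of negative trace. It is also known that random asynchronous updates can stabilize some linear iterations [12], and that sign-changing step-sizes make gradient descent-ascent converge on convex-concave problems [13]. A pointwise trace condition is not available here. For $f_{1,2}(x)=x^2/2\pm2\cos x$ the sum is strongly convex, yet $\nabla^2F(0,\pi)=-I$. The additional effect we use is that pauses also translate the agents' mean. On average, all agents then sample their Hessians at the same points, so only the sum of the Hessians matters.

Section II describes the problem and the algorithm. Section III rewrites the dynamics in modal coordinates, and Section IV contains the auxiliary results. Convergence is proved in Section V, and the assumptions are discussed in Section VI.

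*Notation and definitions:* Points of $\mathbb R^n$ and gradients are row vectors, so $\mathbf x$ and $\boldsymbol\lambda$ are $N\times n$ matrices. A prime denotes the transpose, $\dagger$ the conjugate transpose, and $\mathrm i$ the imaginary unit. We write $|\cdot|$ for the Euclidean (Frobenius) norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the $L^1$ norm. The all-ones vector is $\mathbb 1$, the standard basis vectors are $\mathbf e_j$, and $\Pi_j=\mathbf e_j\mathbf e_j'$. Wasserstein distances are of order one.

## II. PROBLEM DESCRIPTION

### A. Communication model

The $N\ge2$ agents are the nodes of an undirected graph, and $\mathcal N_i$ is the set of neighbors of agent $i$. Given weights $l_{ij}>0$ for $j\in\mathcal N_i$, the Laplacian has entries $L_{ij}=-l_{ij}$ for $j\in\mathcal N_i$, $L_{ii}=\sum_{j\in\mathcal N_i}l_{ij}$, and zeros elsewhere.

For a connected graph, $\mathrm{Null}(L)$ is spanned by $\mathbb 1$, and $\mathrm{Null}(L')$ is spanned by a positive vector $\eta$. If $L$ is symmetric we take $\eta=\mathbb 1$.

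### B. Optimization model

The agents minimize $f=\sum_i f_i$ over $\mathbb R^n$. The first assumption below is in force throughout. The second is used only where stated.

*Assumption 2.1:* The graph is connected and each $f_i$ is twice continuously differentiable.

*Assumption 2.2:* There are $\mu,M>0$ such that $\|\nabla^2f_i(x)\|\le M$ and $\frac1N\nabla^2f(x)\succeq\mu I$ for all $i$ and $x$.

### C. Distributed algorithm

Algorithm (A) is

$$x_{i,k+1}=x_{i,k}-\alpha\, a_{i,k}\Big[\nabla f_i(x_{i,k})+c\sum_{j\in\mathcal N_i}(l_{ij}\lambda_{i,k}-l_{ji}\lambda_{j,k})\Big],$$

$$\lambda_{i,k+1}=\lambda_{i,k}+\alpha\, b_{i,k}\,c\sum_{j\in\mathcal N_i}l_{ij}(x_{i,k}-x_{j,k}).$$

Here $\alpha>0$ is the step-size and $c>0$ is a gain that rescales the weights. The switches $a_{i,k},b_{i,k}\in\{0,1\}$ form the *schedule*. When all switches equal one, this is (1) with Laplacian $cL$. The neighbors of a paused agent keep using its last values. We write $h=c\alpha$.

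The *random schedule* with parameter $\delta>0$ divides time into rounds of $T=\lceil\delta/\alpha\rceil$ iterations. In each round, every agent $i$ draws $d_i$ uniformly from $[0,1]$, independently of all other draws. It skips both updates during the first $\lceil d_i/h\rceil$ iterations of the round and performs them afterwards. For $h\le1$, the fraction of skipped updates is at most $2/(c\delta)$.

*Remark 2.1:* These pauses do not hide a consensus step. Let $L$ be symmetric, let $F=0$, and put $z=\mathbf x+\mathrm i\boldsymbol\lambda$. One iteration replaces $z$ by $z+\mathrm ihDLz$ with $D$ real and diagonal. This increases $\mathrm{tr}(z^\dagger Lz)$ by $h^2|L^{1/2}DLz|^2\ge0$. Communication alone therefore never reduces this measure of disagreement.

## III. AN EQUIVALENT DYNAMICS IN MODAL COORDINATES

Let $\nabla f(x^*)=0$. Since $\mathrm{Range}(L')=\mathbb 1^\perp$, there is a unique $\boldsymbol\lambda^*$ with columns in $\mathrm{Range}(L)$ such that $cL'\boldsymbol\lambda^*=-\nabla F(\mathbb 1x^*)$. Note that $|\boldsymbol\lambda^*|=O(1/c)$. Put $\tilde{\mathbf x}=\mathbf x-\mathbb 1x^*$ and $\tilde{\boldsymbol\lambda}=\boldsymbol\lambda-\boldsymbol\lambda^*$. As in [1], we measure the multiplier error modulo $\mathrm{Null}(L')$:

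$$\mathcal E_k^2=|\tilde{\mathbf x}_k|^2+\min_{\xi\in\mathbb R^n}|\tilde{\boldsymbol\lambda}_k-\eta\xi|^2 .$$

Let $g_i(\xi)=\nabla f_i(x^*+\xi)-\nabla f_i(x^*)$ and $\bar g=\frac1N\sum_ig_i$. Stacking $\tilde{\mathbf x}$ above $\tilde{\boldsymbol\lambda}$ in a matrix $z$, we get

$$z_{k+1}=z_k+D_k\big(h\Omega z_k-\alpha g(z_k)\big),\qquad \Omega=\begin{pmatrix}0&-L'\\L&0\end{pmatrix}. \tag{2}$$

Here $D_k$ is the diagonal matrix of switches. The first $N$ rows of $g(z)$ are $g_i(\tilde x_i)$, and the others are zero.

In the rest of this section and in Section IV we assume $\|\nabla^2f_i\|\le M$ everywhere. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $L$ and $M$.

Take a singular value decomposition $L=\sum_{r=1}^{N-1}\sigma_ru_rv_r'$ with $\sigma_r>0$, choosing $u_r=v_r$ if $L$ is symmetric. Define $y=(m,\zeta)\in\mathbb R^n\times\mathbb C^{(N-1)\times n}$ by

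$$m=\tfrac1N\mathbb 1'\tilde{\mathbf x},\qquad \zeta_r=\sqrt{\sigma_r}\,(v_r'\tilde{\mathbf x}+\mathrm i\,u_r'\tilde{\boldsymbol\lambda}).$$

Then $|y_k|$ and $\mathcal E_k$ are equivalent, with constants depending only on $L$. The map $z\mapsto y$ discards only the component of $\tilde{\boldsymbol\lambda}$ along $\eta$, which affects neither $\Omega z$ nor $g(z)$. Hence (2) becomes

$$y_{k+1}=y_k+hX_{D_k}y_k-\alpha P_{D_k}(y_k), \tag{3}$$

where $X_D$ is the real-linear map induced by $D\Omega$, and $P_D$ is $C$-Lipschitz with $P_D(0)=0$.

Define the real column vectors $p_i=(v_r(i)/\sqrt{\sigma_r})_r$ and $q_i=(v_r(i)\sqrt{\sigma_r})_r$. They satisfy

$$\tilde x_i=m+\mathrm{Re}\,p_i'\zeta,\qquad q_i'p_i=\frac{N-1}{N}. \tag{4}$$

With $\Sigma=\mathrm{diag}(\sigma_r)$ and $P=P_I$, the unpaused dynamics is given by

$$X_Iy=(0,\mathrm i\Sigma\zeta),\qquad P(y)=\Big(\tfrac1N\sum_ig_i(\tilde x_i),\ \sum_iq_ig_i(\tilde x_i)\Big).$$

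Let $G$ be the connected Lie group of maps

$$\gamma=(w,V):\ (m,\zeta)\mapsto(m+\mathrm{Re}\,w^\dagger\zeta,\ V\zeta),\qquad w\in\mathbb C^{N-1},\ V\text{ unitary}.$$

Its product is $(w,V)(w_0,V_0)=(w_0+V_0^\dagger w,VV_0)$. Lebesgue measure in $w$ times Haar measure in $V$ is therefore left invariant. We use the distance $|w-\tilde w|+\|V-\tilde V\|$ on $G$. Elements of $G$ preserve $|\zeta|$ and fix every point $(m,0)$.

Let $R_t=e^{tX_I}=(0,e^{\mathrm it\Sigma})$. Let $\mathbb T\subset G$ be the closure of $\{R_t\}$, which is a torus, and let $d\theta$ be its Haar probability measure. Define

$$\bar P(y)=\int_{\mathbb T}\theta^{-1}P(\theta y)\,d\theta,$$

and let $\Phi_t$ be the flow of $\dot y=-\bar P(y)$.

*Proposition 3.1:* The field $\bar P$ is $C$-Lipschitz, commutes with $\mathbb T$, and satisfies

$$|\bar P(y)-(\bar g(m),0)|\le C|\zeta|. \tag{5}$$

Along $\Phi_t$ we have $\frac{d}{dt}|\zeta|^2=-\Psi(y)$, where $\Psi(y)=\int_{\mathbb T}\psi(\theta y)\,d\theta$ and

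$$\psi(y)=2\sum_i\big\langle \mathrm{Re}\,q_i'\zeta,\ g_i(m+\mathrm{Re}\,p_i'\zeta)-g_i(m)\big\rangle .$$

Moreover,

$$|\Psi(y)|\le C|\zeta|^2,\qquad|\Psi(y)-\Psi(\tilde y)|\le C(|\zeta|+|\tilde\zeta|)\,|y-\tilde y|. \tag{6}$$

In particular, $\gamma\mapsto\Psi(\gamma y)$ is $C|\zeta|^2$-Lipschitz on $G$.

*Proof:* The Lipschitz and commutation properties follow from the definition. Since every $\sigma_r$ is nonzero, each diagonal entry of the unitary part of $\theta$ is a nontrivial character of $\mathbb T$ and has mean zero. In the second component of $\bar P$ we may therefore replace $g_i(m+\mathrm{Re}\,p_i'\zeta)$ by $g_i(m+\mathrm{Re}\,p_i'\zeta)-g_i(m)$. This gives the formula for $\Psi$. The latter difference is bounded by $C|\zeta|$ and is $C$-Lipschitz in $y$, which gives (5) and (6). ∎

## IV. AUXILIARY RESULTS

A *pattern* of duration $\tau$ is a piecewise constant function $D(t)$, $t\ge0$, whose values are diagonal $0/1$ matrices. It has finitely many jumps and equals $I$ for $t\ge\tau$. Its *size* is $\tau$ plus the number of jumps. Let $U(t)$ solve $\dot U=X_{D(t)}U$ with $U(0)=\mathrm{id}$. We call $U(\tau)$ the *map* of the pattern.

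A round of the random schedule uses $D_k=D(hk)$ for the pattern of duration one in which both switches of agent $i$ are off on $[0,d_i)$. We denote its map by $B(d)$. It is continuous in $d\in[0,1]^N$.

We first determine which maps the pauses can produce. The recurrence argument in part (a) is classical in geometric control [14].

*Proposition 4.1:*

(a) Every element of $G$ is a limit of maps of patterns.

(b) If $L$ is symmetric, then $B(d)\in G$ for all $d$, and the elements $B(d)^{-1}B(\tilde d)$ generate a dense subgroup of $G$.

*Proof:* All maps act column by column, so we take $n=1$. For any real symmetric $2N\times2N$ matrix $A$, the matrix $A\Omega$ induces a linear map of $y$. Commutators preserve this form:

$$[A\Omega,\tilde A\Omega]=\{A,\tilde A\}\Omega,\qquad\{A,\tilde A\}=A\Omega\tilde A-\tilde A\Omega A .$$

The Lie algebra $\mathfrak g$ of $G$ consists of the maps $(m,\zeta)\mapsto(\mathrm{Re}\,w^\dagger\zeta,\mathrm iH\zeta)$ with $H$ Hermitian. Consider the real-linear bijection

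$$Zz=(m+\mathrm i\eta'\tilde{\boldsymbol\lambda}/N,\ \zeta)\in\mathbb C^N.$$

The singular value decomposition gives $\Omega=Z'\Omega_0Z$, where $\Omega_0(\zeta_0,\zeta)=(0,\mathrm i\zeta)$ and $Z'$ is the real adjoint. Thus $ZA\Omega Z^{-1}=(ZAZ')\Omega_0$. As $ZAZ'$ ranges over the Hermitian matrices, the induced maps range exactly over $\mathfrak g$.

(a) Let $\mathcal S$ be the closure in $GL(2N,\mathbb R)$ of the finite products of matrices $e^{tD\Omega}$, with $t\ge0$ and $D$ a diagonal $0/1$ matrix. By the Lie product formula, $\mathcal S$ contains $e^{tD\Omega}$ for every diagonal $D\succeq0$ and $t\ge0$.

If $D\succ0$, then $D\Omega$ is similar to the skew-symmetric matrix $D^{1/2}\Omega D^{1/2}$. So $e^{tD\Omega}$ returns arbitrarily close to $I$ at arbitrarily large times, and hence $e^{-tD\Omega}\in\mathcal S$. By continuity this also holds for $D\succeq0$. Therefore $\mathcal S$ is a closed group.

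Let $\mathcal A$ be the space of symmetric $A$ such that $A\Omega$ lies in the Lie algebra of $\mathcal S$. It contains every $\Pi_j$ and is closed under $\{\cdot,\cdot\}$. The graph on $2N$ indices defined by the nonzero entries of $\Omega$ is connected, because $L_{ii}>0$ and the communication graph is connected.

Suppose $\mathcal A$ contains all symmetric matrices supported on an index set $\mathcal I$, and let $j\notin\mathcal I$ be adjacent to $\mathcal I$. For such a matrix $A$,

$$\{A,\Pi_j\}=v\mathbf e_j'+\mathbf e_jv',\qquad v=A\Omega\mathbf e_j .$$

The restriction of $\Omega\mathbf e_j$ to $\mathcal I$ is nonzero, so $v$ can be any real vector supported on $\mathcal I$. Hence $j$ can be added to $\mathcal I$. By induction $\mathcal A$ contains all symmetric matrices. Since $\exp\mathfrak g$ generates $G$, (a) follows.

(b) Identify $z$ with $\tilde{\mathbf x}+\mathrm i\tilde{\boldsymbol\lambda}\in\mathbb C^N$. Then $\Omega=\mathrm iL$ and $Z$ is complex-linear, so $\mathfrak g$ is exactly the set of maps induced by Hermitian $N\times N$ matrices $A$. Pausing both updates of some agents corresponds to a real diagonal $A$. Hence $B(d)\in G$.

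Let $G_0$ be the closed subgroup generated by the elements $B(d)^{-1}B(\tilde d)$. Let $\mathcal A$ now be the space of Hermitian $A$ whose induced maps lie in the Lie algebra of $G_0$. The derivative of $B(0)^{-1}B(t\mathbf e_j)$ at $t=0^+$ is the map induced by $-\Pi_j\Omega$, so $\Pi_j\in\mathcal A$.

Suppose $\mathcal A$ contains all Hermitian matrices supported on a set $\mathcal I$ of agents, and let $j\notin\mathcal I$ be adjacent to $\mathcal I$. For $v$ supported on $\mathcal I$, put $Y(v)=v\mathbf e_j'+\mathbf e_jv^\dagger$. For Hermitian $A$ supported on $\mathcal I$,

$$\{A,\Pi_j\}=Y(\mathrm iAL\mathbf e_j),\qquad\{Y(v),\Pi_j\}\in L_{jj}Y(\mathrm iv)+\mathbb R\,\Pi_j .$$

By the second identity, the vectors $v$ with $Y(v)\in\mathcal A$ form a complex subspace. By the first, this subspace contains all real vectors supported on $\mathcal I$. So $j$ can be added to $\mathcal I$, and induction gives $G_0=G$. ∎

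The next result is a version of first-order averaging [15]. We include the proof because the error must be proportional to $|y_0|$ and uniform in the functions $f_i$.

*Proposition 4.2:* Given $S,\iota>0$, there are $c_0\ge1$ and $a_0\in(0,1]$, depending only on $L,M,S,\iota$, with the following property. If $c\ge c_0$, $c^2\alpha\le a_0$, and $D_k=D(hk)$ for a pattern of size at most $S$, then

$$|y_k-\Phi_{\alpha k}(U(hk)y_0)|\le\iota|y_0|\qquad\text{for }0\le k\le1/\alpha .$$

*Proof:* Constants in this proof may depend on $S$. We have $\alpha\le h\le1/c$ and $h^2\le a_0\alpha$. Let $k_0=\lceil\tau/h\rceil$.

The transition map of $U$ over $[hk,h(k+1)]$ differs from $\mathrm{id}+hX_{D_k}$ by $O(h^2)$, except on the $O(1)$ steps containing a jump, where it differs by $O(h)$. The last term of (3) is $O(\alpha)|y_k|$, and $\alpha k_0\le(S+1)/c$. The discrete Gronwall inequality gives

$$|y_k-U(hk)y_0|\le C|y_0|/c\qquad(k\le k_0).$$

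Since $\Phi_{\alpha k}$ moves a point $y$ by at most $C|y|/c$ in this range, the claim holds for $k\le k_0$ when $c_0$ is large.

For $k\ge k_0$, put $\theta_k=R_{hk-\tau}$ and $\hat y_k=\theta_k^{-1}y_k$. Then

$$\hat y_{k+1}=\hat y_k-\alpha\,\theta_k^{-1}P(\theta_k\hat y_k)+O(a_0\alpha)|\hat y_k|.$$

In particular $|\hat y_k|\le C|y_0|$ for $k\le1/\alpha$.

By the Kronecker–Weyl theorem, $R_t$ is equidistributed in $\mathbb T$. Thus, if $t$ is uniform on an interval of length at least $\Lambda\ge1$, the law of $R_t$ is within Wasserstein distance $\omega(\Lambda)$ of $d\theta$, where $\omega(\Lambda)\to0$ as $\Lambda\to\infty$. By translation invariance, the bound does not depend on the position of the interval.

Consider a block of $b=\lceil\Lambda/h\rceil$ steps, so that $\alpha b\le2\Lambda/c$. During the block, $\hat y_k$ moves by at most $C\alpha b|y_0|$. The map $\theta\mapsto\theta^{-1}P(\theta y)$ is $C|y|$-Lipschitz. Summing over the block therefore gives

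$$|\hat y_{k+b}-\Phi_{\alpha b}(\hat y_k)|\le C\alpha b\,\big(\omega(\Lambda)+\Lambda/c+a_0\big)|y_0| .$$

The map $\Phi_t$ is $e^{Ct}$-Lipschitz, and an incomplete block contributes $O(\Lambda/c)|y_0|$. Adding the errors, we obtain

$$|\hat y_k-\Phi_{\alpha k}(U(\tau)y_0)|\le C\big(\omega(\Lambda)+\Lambda/c+a_0\big)|y_0|.$$

Now apply the isometry $\theta_k$, which commutes with $\Phi$ and satisfies $\theta_kU(\tau)=U(hk)$. Choose first $\Lambda$, then $c_0$ and $a_0$. ∎

The following result is the main step. It shows that, averaged over suitable elements of $G$, the disagreement is damped by the curvature of the sum.

*Proposition 4.3:* Let Assumption 2.2 hold and let $\varepsilon>0$. There are $\gamma_1,\dots,\gamma_J\in G$ with $\gamma_J=\mathrm{id}$, depending only on $L,M,\varepsilon$, such that

$$\frac1J\sum_{j=1}^J\Psi(\gamma_jy)\ge(\mu-\varepsilon)|\zeta|^2\qquad\text{for all }y. \tag{7}$$

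*Proof:* Let $\gamma=(w,V)$ be random, with $V$ Haar distributed. Let the real and imaginary parts of the entries of $w$ be independent centered Gaussians of variance $s^2$, independent of $V$. For $\theta\in\mathbb T$, the element $\theta\gamma$ has the same law as $\gamma$. Hence

$$\mathbb E\Psi(\gamma y)=\mathbb E\psi(\gamma y)=2\sum_i\int_0^1\mathbb E\Big[(\mathrm{Re}\,q_i'V\zeta)\,\nabla^2f_i\big(x^*+m+\mathrm{Re}\,(w+tV^\dagger p_i)^\dagger\zeta\big)\,(\mathrm{Re}\,p_i'V\zeta)'\Big]dt .$$

For fixed $V$ and $t$, the densities of $w$ and $w+tV^\dagger p_i$ are at $L^1$ distance at most $|p_i|/s$, by Pinsker's inequality. Up to a total error of $C|\zeta|^2/s$, we may therefore replace the Hessian of $f_i$ by

$$H_i=\mathbb E\,\nabla^2f_i(x^*+m+\mathrm{Re}\,w^\dagger\zeta).$$

The argument of the Hessian is now the same for all agents, so $\bar H=\frac1N\sum_iH_i\succeq\mu I$.

For complex rows $a,b$ and a real matrix $H$, we have

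$$2(\mathrm{Re}\,a)H(\mathrm{Re}\,b)'=\mathrm{Re}(aHb^\dagger)+\mathrm{Re}(aHb').$$

Take $a=q_i'V\zeta$ and $b=p_i'V\zeta$. The second term has mean zero, because $\mathrm iV$ has the same law as $V$. For the first term we use $\mathbb E[VQV^\dagger]=\frac{\mathrm{tr}\,Q}{N-1}I$ and (4), which give the mean $\frac1N\mathrm{tr}(\zeta H_i\zeta^\dagger)$. Summing over $i$,

$$\mathbb E\Psi(\gamma y)\ge\mathrm{tr}(\zeta\bar H\zeta^\dagger)-C|\zeta|^2/s\ge(\mu-C/s)|\zeta|^2 .$$

Fix $s$ with $C/s\le\varepsilon/2$. The law of $\gamma$ has a finite first moment, so it is a Wasserstein limit of uniform laws on finite lists. The Lipschitz bound in Proposition 3.1 then gives (7) for one such list, simultaneously for all $y$ and all admissible functions. Applying (7) to $\gamma_J^{-1}y$ lets us replace each $\gamma_j$ by $\gamma_j\gamma_J^{-1}$. ∎

Random pauses perform this averaging without being designed for it. The proof adapts the entropy method for random walks on groups [16], [17].

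*Proposition 4.4:* Let Assumption 2.2 hold, let $L$ be symmetric, and let $\varepsilon>0$. For $\theta\in\mathbb T$ and independent uniform $d^{(j)}\in[0,1]^N$, put $\beta_j=\theta B(d^{(j)})$ and $\Gamma_j=\beta_j\cdots\beta_1$.

(a) There is $K$, depending only on $L,M,\varepsilon$, such that for all $\theta$ and $y$,

$$\frac1K\sum_{j=1}^K\mathbb E\Psi(\Gamma_jy)\ge(\mu-2\varepsilon)|\zeta|^2. \tag{8}$$

(b) For each $\theta$ there is $u\in\mathbb C^{N-1}$ with $|u|\le C$ such that $\hat m(y)=m+\mathrm{Re}\,u^\dagger\zeta$ satisfies $\mathbb E\,\hat m(\Gamma_jy)=\hat m(y)$ for all $j$ and $y$.

*Proof:* (a) Let $K\ge2$. Let $\Xi$ be independent of the draws and uniform on

$$\{(w,V):|w|\le K^{-2},\ \|V-I\|\le K^{-2}\}.$$

Let $\rho_j$ be the density of $\Gamma_j\Xi$ with respect to the left invariant measure. The $w$-part of $\Gamma_j$ has norm at most $Cj$. So for $j\le K+1$, the density $\rho_j$ is bounded by $K^C$ and is supported on a set of measure at most $K^C$. Its entropy $\mathrm{Ent}(\rho_j)=-\int\rho_j\log\rho_j$ thus has absolute value at most $C\log K$.

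Write $\gamma\rho$ for the left translate of a density $\rho$ by $\gamma$, and let $\beta$ have the law of $\beta_1$. Then $\rho_{j+1}=\mathbb E[\beta\rho_j]$, and left translation preserves entropy. By Pinsker's inequality,

$$\mathrm{Ent}(\rho_{j+1})-\mathrm{Ent}(\rho_j)=\mathbb E\,\mathrm{KL}(\beta\rho_j\,\|\,\rho_{j+1})\ge\tfrac12\,\mathbb E\|\beta\rho_j-\rho_{j+1}\|_1^2 .$$

Put $\bar\rho=\frac1K\sum_{j=1}^K\rho_j$ and $\Delta(\gamma)=\|\gamma\bar\rho-\bar\rho\|_1$. Summing over $j$ and using the Cauchy–Schwarz inequality gives

$$\mathbb E\Delta(\beta)\le C\sqrt{(\log K)/K}+2/K=:\kappa_K,$$

uniformly in $\theta$.

The function $\Delta$ is subadditive and satisfies $\Delta(\gamma^{-1})=\Delta(\gamma)$. So the random element $Q=\beta_1^{-1}\beta_2=B(d^{(1)})^{-1}B(d^{(2)})$ has $\mathbb E\Delta(Q)\le2\kappa_K$. Its law depends on neither $\theta$ nor $K$.

Take the list of Proposition 4.3 and fix $\iota>0$. The set of values of $Q$ is closed under inversion. By Proposition 4.1(b) and the continuity of $B$, for each $j$ there is $r_j$ such that a product of $r_j$ independent copies of $Q$ lies within $\iota$ of $\gamma_j$ with probability $\pi_j>0$. Some $\tilde\gamma_j$ within $\iota$ of $\gamma_j$ therefore satisfies $\Delta(\tilde\gamma_j)\le2r_j\kappa_K/\pi_j$. By (6) and (7),

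$$\begin{aligned}\int\Psi(\gamma y)\bar\rho(\gamma)\,d\gamma&\ge\frac1J\sum_j\int\Psi(\tilde\gamma_j\gamma y)\bar\rho(\gamma)\,d\gamma-C\max_j\Delta(\tilde\gamma_j)\,|\zeta|^2\\&\ge\Big(\mu-\varepsilon-C\iota-C\kappa_K\max_j\frac{r_j}{\pi_j}\Big)|\zeta|^2 .\end{aligned}$$

For $j\le K$, the distance between $\Gamma_j\Xi$ and $\Gamma_j$ is at most $C/K$. So the first integral differs from the left side of (8) by at most $C|\zeta|^2/K$. Choose $\iota$ small and then $K$ large.

(b) Write $\beta=(w,V)$. It suffices to solve $u=\mathbb Ew+(\mathbb EV)^\dagger u$. Neither $\mathbb Ew$ nor $\|\mathbb EV\|$ depends on $\theta$, so we only need $\|\mathbb EV\|<1$.

Suppose $|(\mathbb EV)\xi|=|\xi|=1$. Then $V\xi$ is almost surely constant, and by continuity it is constant in $d$. The unitary part of every $B(d)^{-1}B(\tilde d)$ then fixes $\xi$, contradicting Proposition 4.1(b). ∎

## V. CONVERGENCE ANALYSIS OF ALGORITHM (A)

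**Theorem 5.1:** Let Assumptions 2.1 and 2.2 hold, let $x^*$ be the minimizer of $f$, and let $0<\nu<\mu$. There is $\delta_0>0$, depending only on $L,\mu,M,\nu$, with the following property. For each $\delta\in(0,\delta_0]$ there are $c_0,a_0,C_0>0$, depending only on $L,\mu,M,\nu,\delta$, such that (a) and (b) hold for all $c\ge c_0$, all $\alpha\in(0,a_0/c^2]$ and all initial values.

(a) If $L$ is symmetric, Algorithm (A) with the random schedule satisfies, for all $k\ge0$ and $r>0$,

$$\mathbb E\,\mathcal E_k^2\le C_0e^{-\nu\alpha k}\mathcal E_0^2,\qquad\mathbb P\Big(\sup_k\mathcal E_k\ge r\Big)\le C_0\,\mathcal E_0^2/r^2.$$

In particular, $\mathcal E_k\to0$ at a linear rate almost surely.

(b) For arbitrary positive weights there is a periodic schedule, depending only on $L,\mu,M,\nu,\delta,c,\alpha$, that skips at most a fraction $C_0/c$ of the updates and gives

$$\mathcal E_k^2\le C_0e^{-\nu\alpha k}\mathcal E_0^2\qquad\text{for all }k\ge0.$$

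*Proof:* Put $\varepsilon=(\mu-\nu)/5$. In case (a), take $K$, $\beta_j$, $\Gamma_j$ and $\hat m$ from Proposition 4.4, with $\theta\in\mathbb T$ arbitrary for now. In case (b), take the list of Proposition 4.3 and set $K=J$, $\gamma_0=\mathrm{id}$, $\beta_j=\gamma_j\gamma_{j-1}^{-1}$, $\Gamma_j=\gamma_j$ and $\hat m=m$. In both cases (8) holds, and

$$\hat m(\Gamma_Ky)=\hat m(y)+\xi,\qquad\mathbb E\xi=0,\qquad|\xi|\le C|\zeta|. \tag{9}$$

In this proof $C$ may depend on $L,\mu,M,\nu$, but not on $\delta,\theta,c,\alpha$.

*Step 1: an idealized cycle of $K$ rounds.* Let $\delta\le1/2$. Fix $y=(m,\zeta)$, write $\hat m=\hat m(y)$, and define

$$y^{(0)}=y,\qquad y^{(j)}=\Phi_\delta(\beta_jy^{(j-1)}).$$

For $t\in[0,\delta]$ and $j\le K$, the point $\Phi_t(\beta_jy^{(j-1)})$ lies within $C\delta|y|$ of $\Gamma_jy$. By (5), its second component has norm at most $C|\zeta|$. Integrating $\frac d{dt}|\zeta|^2=-\Psi$ and using (6) and (8), we obtain

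$$\mathbb E|\zeta^{(K)}|^2\le\big(1-(\mu-2\varepsilon)K\delta\big)|\zeta|^2+C\delta^2|\zeta||y| .$$

Since $|y|\le C(|\hat m|+|\zeta|)$ and $\delta^2|\zeta||\hat m|\le\delta^{4/3}|\zeta|^2+\delta^{8/3}|\hat m|^2$, it follows that

$$\mathbb E|\zeta^{(K)}|^2\le\big(1-(\mu-2\varepsilon)K\delta+C\delta^{4/3}\big)|\zeta|^2+C\delta^{8/3}|\hat m|^2. \tag{10}$$

The first component of $\Phi_t(\beta_jy^{(j-1)})$ is $\hat m+O(|\zeta|+\delta|\hat m|)$. Thus (5) gives

$$y^{(j)}=\beta_jy^{(j-1)}-\delta\,(\bar g(\hat m),0)+O(\delta|\zeta|+\delta^2|\hat m|).$$

Each $\beta_j$ is linear and fixes $(\bar g(\hat m),0)$. Therefore

$$\hat m(y^{(K)})=\hat m-K\delta\,\bar g(\hat m)+\xi+O(\delta|\zeta|+\delta^2|\hat m|).$$

Using (9) and $\langle\bar g(\hat m),\hat m\rangle\ge\mu|\hat m|^2$, we get

$$\mathbb E|\hat m(y^{(K)})|^2\le(1-2\mu K\delta+C\delta^2)|\hat m|^2+C|\zeta|^2. \tag{11}$$

Define $W(y)=|\hat m(y)|^2+\delta^{-4/3}|\zeta|^2$. By (10) and (11), for a sufficiently small $\delta_0$ and all $\delta\le\delta_0$,

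$$\mathbb EW(y^{(K)})\le\big(1-(\mu-2\varepsilon)K\delta+C\delta^{4/3}\big)W(y)\le e^{-(\mu-3\varepsilon)K\delta}\,W(y).$$

*Step 2: the actual cycle.* Fix $\delta\le\delta_0$. Then $\sqrt W$ is a norm equivalent to $|\cdot|$, uniformly in $\theta$. Suppose that, for some $\iota\le1$,

$$\text{round }j\text{ of Algorithm (A) maps every }y\text{ to within }\iota|y|\text{ of }\Phi_\delta(\beta_jy). \tag{12}$$

The idealized maps are $C$-Lipschitz and fix zero. So the actual state $y^+$ after $K$ rounds is within $C\iota|y|$ of $y^{(K)}$, for every realization of the draws. By Minkowski's inequality we can fix $\iota$, independently of $\theta$, so small that (12) implies

$$\mathbb EW(y^+)\le e^{-(\mu-4\varepsilon)K\delta}\,W(y). \tag{13}$$

We now verify (12) for large $c_0$ and small $a_0$.

In case (a), the patterns have size at most $N+1$, and $0\le\alpha T-\delta\le\alpha$. For $c\delta\ge1$ we have $U(hT)=R_{hT-1}B(d)$. Proposition 4.2 then gives (12) with $\theta=R_{hT-1}$.

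In case (b), let $\iota_1>0$. By Proposition 4.1(a), choose patterns of durations $\tau_j$ whose maps $B_j$ satisfy $\|B_j-\beta_j\|\le\iota_1$. These patterns do not depend on $c$ or $\alpha$. By equidistribution, there is $\Lambda$ such that every interval of length $\Lambda$ contains a $t$ with $\|R_t-\mathrm{id}\|\le\iota_1$. For $c\delta\ge\max_j\tau_j$, we can thus choose integers $T_j$ with

$$\delta\le\alpha T_j\le\delta+(\Lambda+1)/c,\qquad\|R_{hT_j-\tau_j}-\mathrm{id}\|\le\iota_1+Ch .$$

Round $j$ runs pattern $j$ for $T_j$ iterations, and the $K$ rounds are repeated periodically. Since $U(hT_j)=R_{hT_j-\tau_j}B_j$, Proposition 4.2 gives (12) if we choose first $\iota_1$, then $c_0$ and $a_0$. The fraction of skipped updates is at most $(\max_j\tau_j+1)/(c\delta)$.

*Step 3: conclusion.* Different cycles use independent draws. After $s$ cycles, (13) therefore gives

$$\mathbb EW\le e^{-(\mu-4\varepsilon)K\delta s}\,W(y_0).$$

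Within a cycle, Proposition 4.2 bounds $|y_k|$ by $C$ times its value at the start of the cycle. Since $\nu<\mu-4\varepsilon$, we can increase $c_0$ so that every round has at most $(\mu-4\varepsilon)\delta/(\nu\alpha)$ iterations. The two exponential bounds follow.

In case (a), the values of $W$ at the ends of the cycles form a nonnegative supermartingale, and its maximal inequality gives the probability bound. Finally, $\sum_ke^{\nu\alpha k/2}\mathcal E_k^2$ has finite mean, so it is finite almost surely. ∎

The next corollary replaces the hypothesis $\nabla^2f_i(x^*)\succ0$ of [1] by a hypothesis on the sum. Assumption 2.2 is not required.

*Corollary 5.1:* Let Assumption 2.1 hold and let $x^*$ be a local minimizer with $\nabla^2f(x^*)\succ0$. Choose $\mu,M>0$ with $\frac1N\nabla^2f(x^*)\succ\mu I$ and $\|\nabla^2f_i(x^*)\|<M$ for all $i$. Take the parameters and schedules of Theorem 5.1. There is $r>0$, independent of $c$ and $\alpha$, such that:

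(a) for symmetric $L$ and the random schedule, $\mathcal E_k\to0$ linearly with probability at least $1-C_0\mathcal E_0^2/r^2$;

(b) for the periodic schedule, $\mathcal E_k^2\le C_0e^{-\nu\alpha k}\mathcal E_0^2$ whenever $C_0\mathcal E_0^2<r^2$.

*Proof:* Let $\varphi_i$ be the second-order Taylor polynomial of $f_i$ at $x^*$. Let $\chi$ be a smooth function equal to one on the unit ball and to zero outside the ball of radius two. Put

$$\tilde f_i(x)=\varphi_i(x)+\chi\big((x-x^*)/r\big)\big(f_i(x)-\varphi_i(x)\big).$$

On $|x-x^*|\le2r$, the function $f_i-\varphi_i$ and its first two derivatives are $o(r^2)$, $o(r)$ and $o(1)$, respectively. Hence $\nabla^2\tilde f_i\to\nabla^2f_i(x^*)$ uniformly as $r\to0$, and the $\tilde f_i$ satisfy Assumption 2.2 for small $r$. The iterations for $f_i$ and $\tilde f_i$ coincide as long as $\mathcal E_k<r$. Apply Theorem 5.1 to the $\tilde f_i$. ∎

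*Corollary 5.2:* In the setting of Corollary 5.1, let $\mathcal K$ be a compact subset of the region of attraction of $x^*$ for $\dot x=-\nabla f(x)$, and let $\epsilon>0$. After increasing $c_0$ and decreasing $a_0$, depending on the $f_i$, $\mathcal K$ and $\epsilon$, the following holds. If all agents start at the same point of $\mathcal K$ with zero multipliers, then $\mathcal E_k\to0$ linearly, with probability at least $1-\epsilon$ in case (a) and surely in case (b).

*Proof:* Since $x^*$ is asymptotically stable, the trajectories of $\dot x=-\nabla f(x)/N$ starting in $\mathcal K$ stay in a compact set and converge uniformly to $x^*$. Multiply the $f_i$ by a smooth, compactly supported function equal to one on a neighborhood of that set. The new functions have bounded Hessians, which is all that Propositions 3.1 and 4.2 require.

Every $U(t)$ fixes the points $(m,0)$, and by (5) the flow $\Phi_t$ acts on them as this gradient flow. Also $|\zeta_0|=O(1/c)$, because $|\boldsymbol\lambda^*|=O(1/c)$.

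Given $r_1>0$, choose $s$ such that all the trajectories are within $r_1$ of $x^*$ at time $sK\delta$. Apply Proposition 4.2 to the first $sK$ rounds. As $c\to\infty$ and $c^2\alpha\to0$, the iterates $y_k$ in these rounds approach the gradient trajectory, uniformly in the starting point and the draws. For large $c_0$ and small $a_0$ the cutoff therefore has no effect, and after $s$ cycles $\mathcal E_k\le2\sqrt N\,r_1$. Take $r_1$ small and apply Corollary 5.1 from that iteration on. ∎

## VI. COMMENTS ON THE ASSUMPTIONS AND THE CONVERGENCE RATE

The curvature condition in Corollary 5.1 cannot be weakened.

*Proposition 6.1:* Let $x^*$ be a local minimizer at which $\nabla^2f(x^*)$ is singular. For any $c$, $\alpha$ and any fixed schedule, there are no constants $C_1$ and $\varrho<1$ such that $\mathcal E_k\le C_1\varrho^k\mathcal E_0$ for all $k$ and all sufficiently small $\mathcal E_0$.

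*Proof:* Take $\xi\ne0$ with $\xi\nabla^2f(x^*)=0$. The rows $\xi\nabla^2f_i(x^*)$ sum to zero, so they are the rows of $-cL'\tilde{\boldsymbol\lambda}$ for some $\tilde{\boldsymbol\lambda}$. The point $z=(\mathbb 1\xi,\tilde{\boldsymbol\lambda})$ is fixed by the linearization of (2) for every $D_k$. Starting from $tz$, we get $\mathcal E_k/\mathcal E_0\to1$ as $t\to0$, for each $k$. This would force $C_1\varrho^k\ge1$ for all $k$. ∎

Together with Corollary 5.1(b), this gives a characterization on every connected undirected graph with positive weights. A local minimizer can be made locally exponentially stable by a choice of gain, step-size and schedule if and only if $\nabla^2f(x^*)\succ0$.

Theorem 5.1 is false without pauses. Take the path $1-2-3$ with unit weights, $f_1=f_3=-x^2/2$ and $f_2=5x^2/2$, so that $\mu=1$. Without pauses, the pair $(x_1-x_3,\lambda_1-\lambda_3)$ is multiplied at each iteration by

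$$\begin{pmatrix}1+\alpha&-c\alpha\\c\alpha&1\end{pmatrix}.$$

The eigenvalues are $1+\alpha s$ with $s^2-s+c^2=0$, and both have modulus greater than one. The iteration thus diverges for every gain and step-size unless this pair starts at zero. By Theorem 5.1, skipping an arbitrarily small fraction of the updates makes it converge globally, for a suitable gain and step-size.

The exponent $\nu$ can be compared with the favorable case in which every agent has $f_i=\mu|x|^2/2$ and nobody pauses. Each disagreement mode is then governed by a $2\times2$ matrix with determinant $1-\alpha\mu+h^2\sigma_r^2$. Its worst-case squared error therefore decays no faster than $(1-\alpha\mu)^k$. Theorem 5.1 attains every exponent $\nu<\mu$ with nonconvex $f_i$.

This comparison is made at equal step-sizes. The admissible step-size $a_0/c^2$ may be very small and $C_0$ may be very large. The constants in Theorem 5.1 do not depend on the dimension $n$, but we have not estimated their dependence on the graph or on $M/\mu$. We also need a large gain, whereas [1] allows any gain under its stronger curvature hypothesis. Random pauses with nonsymmetric weights are not covered.

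## VII. CONCLUSIONS

We showed that the algorithm of Matei and Baras needs no convexity from the individual agents if they occasionally pause, the gain is large and the step-size is small. Independent random pauses suffice for symmetric weights, and a periodic schedule suffices for all positive weights. With bounded Hessians and a strongly convex sum, convergence is global and linear. Locally, positive definiteness of the Hessian of the sum is exactly the condition under which some gain, step-size and schedule give exponential stability. Explicit bounds on the required gain remain open.
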